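# Exact Overshoot Limits for Linear Prescribed-Time Control with an Unknown Constant Input Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbed chain of integrators is considered whose input gain $\rho$ is an unknown constant, bounded away from zero but not from above. We determine how the overshoot constant of triangular stability must grow with $\rho$ under linear controllers, with arbitrary memory and with gains that are locally integrable before the deadline. If the sign of $\rho$ is known and all states except possibly the last are measured continuously, the overshoot can be independent of $\rho$. Now let $W\ge1$ be nondecreasing, with $\ln W$ convex in $\ln\rho$. If the sign is known but the last two states are unmeasured, or the measurements are sampled at preassigned times, an overshoot $O(W(\rho))$ is achievable if and only if $\int_1^\infty\rho^{-3/2}\ln W(\rho)\,d\rho=\infty$. If the sign is unknown, the condition is $\int_1^\infty\rho^{-2}\ln W(\rho)\,d\rho=\infty$, even under full state feedback. Both limits are attained by first-order controllers that use only a noise-free measurement of the first state.

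## I. Introduction

Prescribed-time controllers (PTCs) use growing gains to bring an uncertain system to the origin at a chosen deadline $\tau$. Shakouri and Assadian [1] introduced *triangular stability*, the bound $\|x(t)\|\le\sigma\|x_0\|(1-t/\tau)$, and proposed a linear time-varying PTC for it. Their design asks for no upper bound on the unknown constant input gain. It does require the sign of that gain and continuous measurement of the whole state. This letter determines what giving up these two requirements costs in the overshoot constant $\sigma$.

Time-varying PTCs originate with Song et al. [2]. Output feedback for known linear plants is treated in [3], and nonlinear designs for unknown gains in [4]. Existing converse results concern measurement noise [5], the integral of the feedback gain [6], and the overshoot of a known plant as a function of the decay rate [7]. The closest one is due to Haimovich et al. [8], who show that a *time-varying* input gain with no upper bound defeats every sample-and-hold controller. For constant gains, the root locus shows that a time-invariant loop of relative degree three or more has a finite gain margin. Linear periodic controllers can cover arbitrarily large compact sets of gains [9]–[11], and nonlinear adaptation can cover unbounded gains of unknown sign [12]. To our knowledge, the overshoot achievable by one linear controller over an unbounded set of gains has not been characterized.

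In this letter, a lower bound and a matching construction are given. The lower bound is a waterbed inequality in the spirit of Bode [13], with the input gain in the role of frequency. The resulting integral test, and the convexity hypothesis that accompanies it, are familiar from Bernstein's weighted approximation problem [14], [15]. The construction uses the logarithmic time scale of [1]. It also borrows from Miller's periodic controllers [10], [11] the ideas of alternating estimation with control and of generating powers of the gain by probing. No theorem of [1] is used.

## II. Preliminaries

This section fixes the notation and the class of controllers, and recalls one result on entire functions.

### A. Notations

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_1$ is the $1$-norm. The first unit vector is $e_1$. We put $\ln^\pm s=\max\{\pm\ln s,0\}$ and $\Lambda(s)=\max\{1-s,0\}$. For $w,z\in\mathbb R^2$, $\det[w,z]=w_1z_2-w_2z_1$. The deadline $\tau>0$ is fixed. Constants may depend on it, as they do in the estimates of [1].

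### B. Linear Controllers

**Definition 1.** A *linear controller measuring* $x_1,\dots,x_m$ is a law

$$v(t)=\sum_{i=1}^m\int_{[0,t]}x_i(s)\,d\nu_{t,i}(s),\qquad 0\le t<\tau,\tag{1}$$

where the $\nu_{t,i}$ are finite signed Borel measures depending measurably on $t$, and $K(t)=\sum_i|\nu_{t,i}|([0,t])$ is integrable on $[0,T]$ for every $T<\tau$. The controller is *sampled* if, for every $T<\tau$, all the measures with $t\le T$ are carried by one finite set.

The class contains time-varying static gains such as those of [1], delayed feedback, and linear dynamic controllers whose initial state is linear in the first measurement. There is no limit on how fast $K(t)$ grows, or how fast the sampling times accumulate, as $t\to\tau$.

### C. Entire Functions

**Lemma 1** (Poisson majorization [15, Ch. III], [16, Sec. 6.5]). Let $H$ be an entire function of exponential type with $\int_{\mathbb R}\ln^+|H(s)|\,(1+s^2)^{-1}ds<\infty$ and $\limsup_{\eta\to+\infty}\eta^{-1}\ln|H(\mathrm i\eta)|\le0$. Then

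$$\ln|H(\mathrm i)|\le\frac1\pi\int_{\mathbb R}\frac{\ln|H(s)|}{1+s^2}\,ds.$$

## III. Main Results

The plant of [1] is $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=f(x,u,t)+\gamma g(t)u$. Here $g$ is known and nonzero, and $\gamma$ is an unknown constant with $|\gamma|\ge\gamma_{\min}>0$. With $v=\gamma_{\min}g(t)u$ and $\rho=\gamma/\gamma_{\min}$, it becomes

$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=f+\rho v,\qquad x(0)=x_0.\tag{2}$$

**Assumption 1.** $|f|\le\phi\|x\|+\phi_0$, where $\phi\ge0$ is known and $\phi_0\ge0$ need not be.

Solutions are locally absolutely continuous on $[0,\tau)$. Linear growth rules out an earlier escape. Two sets $\mathcal G$ of gains are considered, each with an exponent $\beta$ and a probability measure $\mu$:

$$\begin{aligned}\mathcal G_+&=\{\rho\ge1\},&\beta&=\tfrac12,&d\mu&=\frac{d\rho}{\pi\rho\sqrt{\rho-1}},\\ \mathcal G_\pm&=\{|\rho|\ge1\},&\beta&=1,&d\mu&=\frac{d\rho}{\pi|\rho|\sqrt{\rho^2-1}}.\end{aligned}$$

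**Definition 2.** A *profile* is a nondecreasing function $W:[1,\infty)\to[1,\infty)$. It is *regular* if $s\mapsto\ln W(e^s)$ is convex. A controller *attains* $W$ on $\mathcal G$ if there is a constant $C$ such that

$$\|x(t)\|\le C\,W(|\rho|)\,(\|x_0\|+\phi_0)\,\Lambda(t/\tau),\qquad0\le t<\tau,\tag{3}$$

for all $\rho\in\mathcal G$, all $x_0$ and $\phi_0$, all $f$ satisfying Assumption 1, and all solutions.

For $\phi_0=0$, and $v=0$ after the deadline, (3) is triangular stability with $\sigma=CW(|\rho|)$. The following theorems are proved in Sections IV and V.

**Theorem 1 (lower bound).** Consider a linear controller in either of the following situations:

1. $\mathcal G=\mathcal G_+$, and the controller is sampled or has $m\le n-2$;
2. $\mathcal G=\mathcal G_\pm$, with no restriction on the measurements.

Let $F_t(\rho)$ be the value of $x_1(t)$ when $f=0$ and $x_0=e_1$. Then, for every $t<\tau$,

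$$\int_{\mathcal G}\ln^+|F_t|\,d\mu\ \ge\ \int_{\mathcal G}\ln^-|F_t|\,d\mu.\tag{4}$$

Consequently, every profile that the controller attains on $\mathcal G$ satisfies

$$\int_1^\infty\frac{\ln W(\rho)}{\rho^{1+\beta}}\,d\rho=\infty.\tag{5}$$

Without control, $F_t\equiv1$. Thus (4) says that, in geometric mean over the gain, none of these controllers improves on applying no input.

**Theorem 2 (attainability).** Let $\mathcal G$ be $\mathcal G_+$ or $\mathcal G_\pm$, and let $W$ be a regular profile satisfying (5). Then $W$ is attained on $\mathcal G$ by a first-order controller

$$\dot q=k_1(t)q+k_2(t)x_1,\qquad v=k_3(t)q,\qquad q(0)=0,\tag{6}$$

with $k_1,k_2,k_3\in C^\infty[0,\tau)$ and with $q$ bounded along every solution. It is also attained by a sampled linear controller that measures only $x_1$ and has piecewise constant $v$. In both cases the constant in (3) depends only on $n,\tau,\phi$. For $\mathcal G_+$, the input $v$ is bounded along every solution.

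**Theorem 3 (the remaining case).** If $m\ge\max\{1,n-1\}$, then $W\equiv1$ is attained on $\mathcal G_+$, with bounded $v$, by a linear controller measuring $x_1,\dots,x_m$.

Together, the theorems give the classification in Table I.

**Table I.** Regular profiles attainable by linear controllers.

| Sign of the gain | Measurements | Attainable profiles |
|---|---|---|
| known | continuous, $m\ge n-1$ | all, including $W\equiv1$ |
| known | $m\le n-2$, or sampled with any $m$ | exactly those with $\int_1^\infty\rho^{-3/2}\ln W\,d\rho=\infty$ |
| unknown | continuous or sampled, any $m$ | exactly those with $\int_1^\infty\rho^{-2}\ln W\,d\rho=\infty$ |

**Remark 1.** Linearity is essential in Theorem 1. For $f=0$, a nonlinear controller can recover $x_0$ from $n$ samples of $x_1$ on $[0,\tau/4]$. If $x_0\neq0$, it can then apply $v=\|x_0\|$ until $\tau/2$, compute $\rho$ from one more sample, and steer the state to zero by $3\tau/4$. Its overshoot is $O(|\rho|)$, which violates (5).

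**Remark 2.** Regularity cannot simply be omitted from Theorem 2. Let $s_1=1$ and $s_{j+1}=s_j+1+e^{s_j}$. Put $\ln W(e^s)=e^{s_j}$ on $[s_j,s_{j+1})$ and $W=1$ on $[1,e)$. Then (5) holds, but $W(\rho)\le\rho$ along an unbounded sequence. For a sampled controller, $F_t$ is a polynomial with $F_t(0)=1$ (Lemma 2), and (3) would force its degree to be at most one. Then $2F_t(1)-F_t(2)=1$ for all $t$, which contradicts convergence.

**Remark 3.** Theorem 2 identifies a limit of performance under exact measurements. Its controllers apply pulses of increasing frequency, and no tolerance to noise is claimed. For $\mathcal G_\pm$, boundedness of $v$ as $t\to\tau$ is not claimed either.

**Example 1.** For $p>0$, let $\ln W(\rho)=\rho^\beta/(\ln\rho)^p$ when $\rho\ge e^{p/\beta}$, and extend $W$ to the left as a constant. This profile is regular. In the last two rows of Table I, it is attainable exactly when $p\le1$.

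**Example 2.** Take $n=3$ and $\rho\ge1$. With $x_1$ and $x_2$ measured continuously, one overshoot constant serves all gains. With $x_1$ alone, no linear controller achieves even $O(\exp(\rho^{0.49}))$, while $O(\exp(\sqrt\rho/\ln\rho))$ is achievable. The same two statements hold if the full state is sampled at preassigned times. In particular, the lower bound applies to every such implementation of the PTC of [1].

## IV. Proof of Theorem 1

Throughout this section, $f=0$, $x_0=e_1$, and $\rho$ may be complex. First, the growth of $F_t$ is bounded in the whole plane. Next, the bound is improved on the imaginary axis. Finally, Lemma 1 is applied.

### A. Growth of the response in the gain

**Lemma 2.** Let $r=n-m+1$ and $t<\tau$. Then $F_t$ is entire, $F_t(0)=1$, and

$$|F_t(\rho)|\le\exp\big(r(L|\rho|)^{1/r}\big),\qquad L=e^\tau t^{r-1}\int_0^tK.$$

For a sampled controller, $F_t$ is a polynomial.

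*Proof.* The closed loop is the Volterra equation $x=e_1+\rho\mathcal Tx$, where

$$(\mathcal Tx)_i(t)=\int_0^t\frac{(t-s)^{n-i}}{(n-i)!}\,v(s)\,ds$$

and $v$ is given by (1). For $i\le m$, the kernel is at most $e^\tau(t-s)^{r-1}$. Let $Y_j(t)$ be the maximum of $|(\mathcal T^je_1)_i(s)|$ over $i\le m$ and $s\le t$. Then $Y_0=1$ and

$$Y_{j+1}(t)\le e^\tau\int_0^t(t-s)^{r-1}K(s)Y_j(s)\,ds.$$

Iteration gives an integral over $0<s_1<\dots<s_j<s_{j+1}=t$. On this simplex, $\prod_l(s_{l+1}-s_l)\le(t/j)^j\le t^j/j!$, and the integral of $\prod_{l\le j}K(s_l)$ is $(\int_0^tK)^j/j!$. Hence $Y_j(t)\le L^j/(j!)^r$.

The Neumann series therefore converges for every $\rho$, and the same estimate gives uniqueness of the solution. The stated bound follows from $\sum_jc_j^r\le(\sum_jc_j)^r$ with $c_j=(L|\rho|)^{j/r}/j!$.

For a sampled controller, the input between two sampling times is a linear combination of earlier samples, with coefficients independent of $\rho$. Induction over the finitely many sampling times in $[0,t]$ shows that $x(t)$ is polynomial in $\rho$. ∎

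### B. Imaginary gains

**Lemma 3.** For every linear controller and every $t<\tau$,

$$\limsup_{\eta\to\pm\infty}|\eta|^{-1}\ln|F_t(\mathrm i\eta)|\le0.$$

*Proof.* We may take $m=n$. Fix $\delta>0$ and $\rho=\mathrm i\eta$. Put $Y(s)=1+\max_{[0,s]}|x_n|$ for $s\ge0$ and $Y(s)=1$ for $s<0$. Let $B=1+\tau e^\tau$. Integrating $x_n$ repeatedly gives, for $i<n$,

$$\max_{[0,s]}|x_i|\le1+e^\tau\int_0^s|x_n|\le B\,Y(s-\delta)+e^\tau\delta\,Y(s).$$

Let $k(s)=\nu_{s,n}(\{s\})$ be the instantaneous gain on $x_n$. It follows that

$$|v(s)-k(s)x_n(s)|\le\varepsilon_\delta(s)Y(s)+BK(s)Y(s-\delta),$$

where $\varepsilon_\delta(s)=|\nu_{s,n}|((s-\delta,s))+e^\tau\delta K(s)$.

Write $\dot x_n=\mathrm i\eta kx_n+\mathrm i\eta(v-kx_n)$. Since $k$ is real, the integrating factor has modulus one. Thus, for $0\le s_0\le s\le\min\{s_0+\delta,t\}$,

$$Y(s)\le\Big(1+B|\eta|\int_0^tK\Big)Y(s_0)+|\eta|\int_{s_0}^s\varepsilon_\delta Y.$$

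Gronwall's inequality on consecutive intervals of length $\delta$ yields

$$Y(t)\le2\Big(1+B|\eta|\int_0^tK\Big)^{\lceil t/\delta\rceil}\exp\Big(|\eta|\int_0^t\varepsilon_\delta\Big).$$

Since $|F_t(\mathrm i\eta)|\le BY(t)$, the upper limit in the lemma is at most $\int_0^t\varepsilon_\delta$. This tends to zero with $\delta$ by dominated convergence. ∎

### C. The waterbed inequality

If the left side of (4) is infinite, there is nothing to prove, so assume it is finite.

In situation 1, put $H(z)=F_t(1+z^2)$. By Lemma 2, $H$ is either a polynomial or satisfies $\ln^+|H(z)|=O(|z|^{2/3})$. Also $H(\mathrm i)=F_t(0)=1$. Lemma 1 and the substitution $\rho=1+s^2$ give $0\le\int_{\mathcal G_+}\ln|F_t|\,d\mu$.

In situation 2, put

$$H(z)=F_t\big(\sqrt{1+z^2}\big)\,F_t\big(-\sqrt{1+z^2}\big).$$

The product is even in the square root, so $H$ is entire. It has exponential type by Lemma 2, it meets the condition on the imaginary axis by Lemma 3, and $H(\mathrm i)=1$. Lemma 1 and the substitution $|\rho|=\sqrt{1+s^2}$ give $0\le2\int_{\mathcal G_\pm}\ln|F_t|\,d\mu$. This proves (4).

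Now suppose (3) holds, with $C\ge1$. Then $F_t(\rho)\to0$ on $\mathcal G$ as $t\to\tau$, so the right side of (4) tends to infinity by Fatou's lemma. The left side is at most $\int_{\mathcal G}\ln(CW(|\rho|))\,d\mu$, which is therefore infinite. Since $W$ is locally bounded and the density of $\mu$ is asymptotic to $|\rho|^{-1-\beta}/\pi$, (5) follows. ∎

## V. Proofs of Theorems 2 and 3

First, the system is mapped to an infinite time interval. There the controller makes the loop imitate a damped oscillator of frequency about $|\rho|^\beta$, discretized with decreasing steps. The state may grow while the steps are too long for that frequency, and the steps are chosen so that this growth is at most $W(|\rho|)$. The unperturbed cycle is studied next, then the perturbed system, and finally the controller signals.

Below, $C$ denotes constants depending only on $n,\tau,\phi$.

### A. The mapped system

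Let $\theta=\ln(\tau/(\tau-t))$, and let a prime denote $d/d\theta$. The variables $\chi_i=x_i/(\tau-t)^{n-i+1}$ satisfy

$$\chi_i'=(n-i+1)\chi_i+\chi_{i+1}\quad(i<n),\qquad\chi_n'=\chi_n+f+\rho v.$$

Define $\xi_1=\chi_1$ and $\xi_{i+1}=\xi_i'+2\xi_i$ for $i<n$. Then $\xi$ is obtained from $\chi$ by a constant lower triangular matrix with unit diagonal. In particular, $\xi_i$ is computable from $x_1,\dots,x_i$, and

$$\|x(t)\|\le C\|\xi\|_1\Lambda(t/\tau),\qquad\|\xi(0)\|_1\le C\|x_0\|.\tag{7}$$

The dynamics are

$$\xi_i'=-2\xi_i+\xi_{i+1}\quad(i<n),\qquad\xi_n'=\rho v+d,\qquad|d|\le c\,(\|\xi\|_1+\phi_0),\tag{8}$$

with $c=c(n,\tau,\phi)\ge1$. For $Z=\sum_{i<n}|\xi_i|$, almost everywhere,

$$Z'\le-Z+|\xi_n|.\tag{9}$$

By (7), it suffices to bound $\xi$.

### B. Construction of the controller

**Lemma 4.** If a regular profile $W$ satisfies (5), there are numbers $1\le R_1\le R_2\le\cdots$ tending to infinity such that

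$$\sum_kR_k^{-\beta}=\infty,\qquad\prod_k\max\{1,\rho/R_k\}^2\le W(\rho)\quad(\rho\ge1).$$

*Proof.* Write $\ln W(\rho)=\ln W(1)+\int_1^\rho D(s)\,ds/s$, with $D\ge0$ finite, nondecreasing and right-continuous. By Tonelli's theorem, (5) gives $\int_1^\infty D(s)s^{-1-\beta}ds=\infty$, so $D$ is unbounded. Put $R_k=\inf\{s\ge1:D(s)\ge2k\}$. Exactly $\lfloor D(s)/2\rfloor$ of these numbers lie in $[1,s]$. Hence

$$\sum_kR_k^{-\beta}=\beta\int_1^\infty\frac{\lfloor D(s)/2\rfloor}{s^{1+\beta}}\,ds=\infty,\qquad2\sum_k\ln^+\frac\rho{R_k}=\int_1^\rho\frac{2\lfloor D(s)/2\rfloor}{s}\,ds\le\ln W(\rho).\qquad∎$$

Let $\epsilon\in(0,1/13]$ and $\lambda\ge1$ be parameters, to be fixed later. Put

$$b_k=\epsilon R_k^{-\beta},\qquad h_k=b_k/\lambda,\qquad\theta_1=0,\qquad\theta_{k+1}=\theta_k+h_k.$$

The *cycles* $[\theta_k,\theta_{k+1}]$ cover $[0,\infty)$. Fix a smooth $\psi\ge0$ with unit integral and compact support in $(0,1)$. On a *slot* $[\theta_*,\theta_*+\ell]$ within cycle $k$, write $s=\theta-\theta_*$ and define three operations:

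- $\mathrm{Kick}(w)$: $\ q'=0$ and $v=w\,\ell^{-1}\psi(s/\ell)\,q$.
- $\mathrm{Read}(w)$: $\ v=0$ and $q'=w\,(-1)^{n-1}\ell^{-n}\psi^{(n-1)}(s/\ell)\,e^{2s}\xi_1$.
- $\mathrm{Damp}$: $\ v=0$ and $q'=\ln(1-b_k)\,\ell^{-1}\psi(s/\ell)\,q$.

A kick adds $\rho wq+\int d$ to $\xi_n$, and damping multiplies $q$ by $1-b_k$. By (8), the $(n-1)$th derivative of $e^{2s}\xi_1$ is $e^{2s}\xi_n$. Integration by parts and the mean value theorem therefore show that a reading adds to $q$ the amount

$$w\,e^{2\bar s}\,\xi_n(\theta_*+\bar s)\quad\text{for some }\bar s\in[0,\ell].\tag{10}$$

Starting from $q(0)=0$, cycle $k$ is divided into three or six equal slots, used in the following order:

- For $\mathcal G_+$: $\mathrm{Kick}(b_k)$, $\mathrm{Read}(-b_k)$, $\mathrm{Damp}$.
- For $\mathcal G_\pm$: $\mathrm{Kick}(1)$, $\mathrm{Read}(-b_k/2)$, $\mathrm{Kick}(-2)$, $\mathrm{Read}(-b_k/2)$, $\mathrm{Kick}(1)$, $\mathrm{Damp}$.

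In the original time, this controller has the form (6) with smooth coefficients.

For the sampled version, replace $\psi$ by $1$ in the kicks. Let a reading add to $q$ the $(n-1)$th difference quotient of $e^{2s}\xi_1$ with step $\ell/n$, multiplied by $w$. The mean value theorem for differences again gives (10), so the analysis below covers both versions.

### C. Contraction of the unperturbed cycle

Put $\omega=\sqrt\rho$ for $\mathcal G_+$ and $\omega=\rho$ for $\mathcal G_\pm$, so that $|\omega|=|\rho|^\beta\ge1$. Let

$$z=(\xi_n,\ \omega q)^T,\qquad a_k=b_k\omega.$$

In this subsection the index $k$ is dropped. Define the *ideal* operations by setting $d=0$ and taking $\bar s=0$ in (10). Ideal kicks are shears $z_1\mapsto z_1+\kappa z_2$, and ideal readings are shears $z_2\mapsto z_2+\kappa z_1$. Their successive coefficients $\kappa$ are

$$(a,\,-a)\ \text{ for }\mathcal G_+,\qquad(1,\,-a/2,\,-2,\,-a/2,\,1)\ \text{ for }\mathcal G_\pm.\tag{11}$$

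Multiplying them, and then applying the damping, gives the ideal cycle matrix

$$M=(I-b\Pi_0)(I+aJ-a^2\Pi),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\Pi_0=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$

Here $\Pi=\Pi_0$ for $\mathcal G_+$, and $\Pi=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}$ for $\mathcal G_\pm$. Up to a rotation of coordinates, the second factor is the classical symplectic Euler step for an oscillator. Shears have unit determinant, so $\det M=1-b$.

**Lemma 5.** Fix $\omega$. For $0<|a|\le1/12$, the formula $\|z\|_a^2=a^{-1}\det[Mz,z]$ defines a norm. If also $0<|\tilde a|\le1/12$, then

$$\tfrac12\|z\|\le\|z\|_a\le2\|z\|,\qquad\|Mz\|_a=\sqrt{1-b}\,\|z\|_a,\qquad\|z\|_{\tilde a}\le e^{6|a-\tilde a|}\|z\|_a.$$

*Proof.* The middle identity is $\det[M^2z,Mz]=\det M\,\det[Mz,z]$. Since $b=a/\omega$,

$$\frac{M-I}a=J-\frac{\Pi_0}\omega+G(a),\qquad G(a)=-a\Pi-\frac a\omega\Pi_0J+\frac{a^2}\omega\Pi_0\Pi.$$

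Hence

$$\|z\|_a^2=\|z\|^2+\frac{z_1z_2}\omega+\det[G(a)z,z].$$

We have $G(0)=0$ and $\|dG/da\|\le3$ for $|a|\le1/12$. The form therefore lies between $\frac14\|z\|^2$ and $\frac74\|z\|^2$. Replacing $a$ by $\tilde a$ changes it by at most $3|a-\tilde a|\|z\|^2\le12|a-\tilde a|\|z\|_a^2$, which gives the last inequality. ∎

### D. State bound for the perturbed system

Let $X=Z+\|z\|+\phi_0$, and let a subscript $k$ on $X$, $Z$ or $z$ denote the value at $\theta_k$. Let $S_k$ be the larger of the maximum of $\|\xi\|_1+\phi_0$ over cycle $k$ and the maximum of $X$ over the endpoints of its slots. Since $h_k\le1$, the constants $C_1$ and $C_2$ below are independent of $\epsilon$, $\lambda$, $\rho$ and $W$.

*A bound for every cycle.* By (8) and (9),

$$(\|\xi\|_1+\phi_0)'\le(c+1)(\|\xi\|_1+\phi_0)+|\rho v|.$$

During a kick, $z_2$ is constant and $\int|\rho v|\,d\theta=|\kappa z_2|$. During a reading, $v=0$, and by (10) the net change of $z_2$ is at most $e^2|\kappa|\max|\xi_n|$. During damping, $v=0$ and $|z_2|$ does not increase; set $\kappa=0$ there.

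By Gronwall's inequality, both the maximum of $\|\xi\|_1+\phi_0$ on a slot and the final value of $X$ are at most $C(1+|\kappa|)$ times the initial value of $X$. Exactly two coefficients in each list of (11) depend on $a$. Thus, for some $C_1\ge1$,

$$X_{k+1}\le S_k\le C_1(1+|a_k|)^2X_k.\tag{12}$$

*Long cycles.* Fix $\epsilon=1/(13\sqrt{C_1})$. The sequence $|a_k|$ is nonincreasing and tends to zero. Let $k_0$ be the first index with $|a_k|\le1/12$. For $k<k_0$ we have $1+|a_k|\le13|a_k|$, so (12) gives

$$X_{k+1}\le S_k\le(|\rho|/R_k)^{2\beta}X_k.$$

Since $2\beta\le2$, Lemma 4 yields

$$S_k\le W(|\rho|)X_1\quad(k<k_0),\qquad X_{k_0}\le W(|\rho|)X_1.\tag{13}$$

*Short cycles.* Let $k\ge k_0$. By (12), $S_k\le CX_k$. The integral of $|d|$ over the cycle is then at most $Ch_kX_k$. During a reading, the same bound holds for $|e^{2\bar s}\xi_n(\theta_*+\bar s)-\xi_n(\theta_*)|$. All coefficients in (11) are now at most $2$ in modulus, so each operation differs from its ideal version by at most $Ch_kX_k$. Consequently,

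$$\|z_{k+1}-M_kz_k\|\le Ch_kX_k,\qquad\max_{[\theta_k,\theta_{k+1}]}|\xi_n|\le C(\|z_k\|+h_kX_k).$$

Put $N_k=\|z_k\|_{a_k}$. Lemma 5, inequality (9) and $b_k=\lambda h_k$ give a constant $C_2\ge1$ with

$$\begin{aligned}\|z_{k+1}\|_{a_k}&\le(1-\lambda h_k/2)N_k+C_2h_k(Z_k+N_k+\phi_0),\\ Z_{k+1}&\le(1-h_k+C_2h_k^2)Z_k+C_2h_k(N_k+\phi_0).\end{aligned}$$

Let $C_3=C_2+4C_2^2$ and fix $\lambda=2C_3+1$. Then $C_2h_k\le1/2$. Add $4C_2$ times the second inequality to the first, and use the last estimate of Lemma 5. For $U_k=N_k+4C_2Z_k$, the result is

$$U_{k+1}\le e^{6|a_k-a_{k+1}|}\big[(1-h_k/4)U_k+C_3h_k\phi_0\big].$$

The $a_k$ have one sign and are nonincreasing in modulus, so $\sum_{k\ge k_0}|a_k-a_{k+1}|\le1/12$. By induction,

$$U_k\le e^{1/2}\max\{U_{k_0},\,4C_3\phi_0\},$$

and hence $S_k\le CX_{k_0}$ for all $k\ge k_0$.

Because $q(0)=0$, we have $X_1\le C(\|x_0\|+\phi_0)$ independently of $\rho$. Together with (13), this gives

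$$S_k\le C\,W(|\rho|)(\|x_0\|+\phi_0)\quad\text{for all }k.\tag{14}$$

Inequality (3) now follows from (7).

### E. Bounds for the controller signals

For $\mathcal G_+$, the only kick of cycle $k$ has $w/\ell=3\lambda$. Thus $|v|\le C|q(\theta_k)|\le CS_k$, which is bounded by (14).

For either set of gains, the smooth controller has $|q|\le Ch_k^{1-n}S_k$ on cycle $k$. Multiply $q$ by a smooth positive function of time that is at most $h_k^n$ on cycle $k$. This change of controller coordinate preserves the form (6) and the input-output map, and it makes the controller state bounded. Theorem 2 is proved. ∎

### F. Proof of Theorem 3

In (8), take $\lambda=12c+1$ and

$$v=\lambda q,\qquad q'=-\lambda(q+\xi_n),\qquad q(0)=0.$$

For $n=1$, this law uses only $x_1$. For $n\ge2$, the variable $p=q+\lambda\xi_{n-1}$ satisfies

$$p'=-\lambda p+\lambda(\lambda-2)\xi_{n-1},\qquad p(0)=\lambda\xi_{n-1}(0),$$

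so the law can be realized from $x_1,\dots,x_{n-1}$.

Let $N^2=\xi_n^2+\xi_nq+\rho q^2$. For $\rho\ge1$, this defines a norm of $(\xi_n,q)$ with $|\xi_n|,|q|\le2N$, in which $(1,0)$ has length one. When $d=0$, differentiation gives $(N^2)'=-\lambda N^2$. In general, therefore, almost everywhere,

$$N'\le-\tfrac\lambda2N+c(Z+2N+\phi_0),\qquad Z'\le-Z+2N.$$

Thus $U=N+2cZ$ satisfies $U'\le-U/2+c\phi_0$. Since $q(0)=0$, we have $U(0)\le C\|x_0\|$ independently of $\rho$. Hence $\|\xi\|_1+|v|\le C(\|x_0\|+\phi_0)$, and (7) completes the proof. ∎

## VI. Conclusions

The regular overshoot profiles that linear PTCs can attain over an unbounded set of constant input gains have been characterized. With a known sign, the last state can go unmeasured while the overshoot stays uniform in the gain. Losing the last two states, or sampling at preassigned times, leads to a logarithmic-integral threshold with exponent $1/2$. Losing the sign leads to a threshold with exponent $1$. First-order controllers attain both, under matched nonlinear disturbances of linear growth. It remains open whether the threshold for unknown sign can be attained with a bounded input.

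## References

[1] A. Shakouri and N. Assadian, "Prescribed-time control with linear decay for nonlinear systems," arXiv:2104.07147, 2021.

[2] Y. Song, Y. Wang, J. Holloway, and M. Krstić, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, pp. 243–251, 2017.

[3] J. Holloway and M. Krstić, "Prescribed-time output feedback for linear systems in controllable canonical form," *Automatica*, vol. 107, pp. 77–85, 2019.

[4] P. Krishnamurthy and F. Khorrami, "Prescribed-time regulation of nonlinear uncertain systems with unknown input gain and appended dynamics," arXiv:2108.03736, 2021.

[5] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, vol. 158, 111284, 2023.

[6] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

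[7] C. Quan and G. Wang, "Endpoint asymptotics of optimal stabilization prefactors," arXiv:2609.05863, 2026.

[8] H. Haimovich, R. Aldana-López, R. Seeber, and D. Gómez-Gutiérrez, "Implementing prescribed-time convergent control: Sampling and robustness," arXiv:2211.08187, 2022.

[9] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[10] L. Luo and D. E. Miller, "Near optimal LQR performance for uncertain first order systems," in *Proc. MTNS*, 2002.

[11] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[12] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, vol. 3, 1983.

[13] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

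[14] L. Carleson, "On Bernstein's approximation problem," *Proc. Amer. Math. Soc.*, vol. 2, 1951.

[15] P. Koosis, *The Logarithmic Integral I*. Cambridge Univ. Press, 1988.

[16] R. P. Boas, *Entire Functions*. Academic Press, 1954.
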